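# A Perceptron-Style Proof of the Mistake Bound for Voted Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the mistake bound of Gao, Xu, Xiao and He for the voted regularized dual averaging (VRDA) algorithm. Earlier proofs rest on a regret theorem for regularized dual averaging. Ours is the classical perceptron argument with one extra coordinate, which records the accumulated $L_1$ penalty. It expands a square, telescopes two sums and applies the Cauchy–Schwarz inequality. The resulting bound holds for every learning rate, and at the rate chosen in the original proof it lowers the constant $\sqrt2$ to $\sqrt{3/2}$. Two examples show that the printed theorem needs two conventions, both implicit in its original proof.

## 1 Introduction

The VRDA algorithm (Gao et al. 2013; Xu et al. 2013) trains sparse linear models by running the $L_1$ regularized dual averaging (RDA) method of Xiao (2010) on misclassified samples only. Its main guarantee, Theorem 1 of Gao et al. (2013), resembles the perceptron mistake bound. The difference is a term that compares the $L_1$ norm of a reference vector with the average $L_1$ norm of the learned vectors. The perceptron bound has a proof of a few lines (Novikoff 1962), whereas the VRDA bound has been derived from the regret theory of RDA, which supplies the additional term.

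In this paper we show that the perceptron argument can supply this term itself. In the perceptron, each mistake adds at most $R^2$ to the squared norm of the weights. In VRDA, after rescaling, the same allowance of $R^2$ pays for both the growth of the squared norm and the $L_1$ penalty. We store the accumulated penalty in one extra coordinate and finish as for the perceptron.

The complete proof is in Appendix A.1 and invokes no outside result. Appendix A.2 covers the extension to other convex losses that Gao et al. mention after their proof.

## 2 Notation and Background

We use the reranking setting of Gao et al. (2013), which consists of

- inputs $x_1,\dots,x_m$, each with a finite candidate set $\mathrm{GEN}(x_i)$;
- an oracle candidate $y_i^*\in\mathrm{GEN}(x_i)$ for each input;
- a feature map $\phi$ with values in $\mathbb R^d$; and
- a number $R>0$ such that $\|\phi(x_i,y_i^*)-\phi(x_i,y)\|\le R$ for all $i$ and all $y\in\mathrm{GEN}(x_i)$.

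Here $\|\cdot\|$ is the Euclidean norm. A vector $w$ predicts a candidate $y$ that maximizes $w^T\phi(x_i,y)$, with ties broken arbitrarily. It makes a *mistake* if $y\ne y_i^*$. The hinge loss is

$$\mathrm{loss}_i(w)=\max\Big\{0,\ \max_{y\ne y_i^*}\big[1-w^T\big(\phi(x_i,y_i^*)-\phi(x_i,y)\big)\big]\Big\}.\tag{1}$$

Suppose that $w$ makes a mistake on sample $i$, and let $y'\neq y_i^*$ be a top-scoring candidate. Put $z=\phi(x_i,y_i^*)-\phi(x_i,y')$. Then $-z$ is a subgradient of (1) at $w$, and

$$\|z\|\le R,\qquad w^Tz\le0,\qquad u^Tz\ge1-\mathrm{loss}_i(u)\quad\text{for all }u.\tag{2}$$

If several candidates tie, the negative subgradients are the convex combinations of such vectors, and they too satisfy (2). We use nothing else about the hinge loss.

## 3 The Mistake Bound for Voted Regularized Dual Averaging

We first rewrite the algorithm in convenient variables. We then review the existing proofs and state the results.

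### 3.1 The Algorithm

Fix $\eta>0$ and $\lambda\ge0$, and let $\Psi(w)=\lambda\|w\|_1$. VRDA starts at $w_1=0$ and keeps $w_k$ until that vector makes a mistake, say on sample $i(k)$. It then takes a subgradient $-z_k\in\partial\,\mathrm{loss}_{i(k)}(w_k)$ and sets

$$w_{k+1}=\frac{\sqrt k}{\eta}\,\mathrm{shrink}\Big(\frac{s_k}{k},\lambda\Big),\qquad s_k=z_1+\dots+z_k,$$

where $\mathrm{shrink}(\cdot,\tau)$ replaces each coordinate $t$ by $\mathrm{sign}(t)\max\{|t|-\tau,0\}$. Voting takes place only at test time and does not affect the mistake bound.

Split $s_k=v_k+r_k$, where $v_k=\mathrm{shrink}(s_k,k\lambda)$ and $v_0=r_0=0$. The update becomes

$$w_{k+1}=\frac{v_k}{\eta\sqrt k}.\tag{3}$$

Each coordinate of $r_k$ lies in $[-k\lambda,k\lambda]$. Wherever $v_k$ is nonzero, that coordinate has absolute value $k\lambda$ and the same sign as in $v_k$. Hence, for $k\ge 0$,

$$u^Tr_k\le k\Psi(u)\ \text{ for all }u,\qquad\text{with equality at }u=v_k.\tag{4}$$

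### 3.2 Comparisons with Related Work

Gao et al. (2013), and Xu et al. (2013) in the binary case, deduce the mistake bound from Theorem 1 and Corollary 2 of Xiao (2010). Most of the work lies in that regret bound, whose proof uses conjugate functions in the manner of Nesterov (2009).

The shortest derivation of such regret bounds that we know is Lemma 1 and Corollary 1 of Orabona et al. (2015). It uses the duality between strong convexity and smoothness, the Fenchel–Young inequality, and a comparison of the conjugates of successive regularizers. McMahan (2017) instead combines a follow-the-regularized-leader lemma with stability estimates for strongly convex minimization.

These analyses apply to arbitrary sequences of subgradients, so they make no use of the condition $w_k^Tz_k\le0$. With that condition we can work with a plain squared norm that does not involve the learning rate. We need no regret bound, conjugate function or stability estimate, and the only property of shrinkage we use is (4).

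Several ingredients are classical.

- The overall scheme is that of Novikoff (1962). For $\lambda=0$, our proof reduces to the direct argument for inseparable data given by Mohri and Rostamizadeh (2013) and Wang et al. (2013).
- The norm $\|v_k\|$ is the distance from $s_k$ to the cube $[-k\lambda,k\lambda]^d$. Our first step is therefore a squared-distance recursion of the kind introduced by Blackwell (1956). A weighted form of it underlies the regret analyses above.
- The telescoping of square roots in our second step is familiar from adaptive learning rates (Auer et al. 2002, Lemma 3.5).
- Freund and Schapire (1999) also add coordinates to the perceptron argument, for the different purpose of making the data separable.

We have not seen elsewhere the use of the accumulated penalty as a coordinate, or the sharper bound that it gives.

### 3.3 Formal Properties

We address three questions:

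1. Does the perceptron argument recover the whole VRDA bound?
2. How does its constant compare with that of the regret analysis?
3. What holds for losses other than the hinge loss?

Let $M\ge1$ be the number of mistakes. The *total loss* of $u$ and its *relative strength of regularization* are

$$L(u)=\sum_{k=1}^M\mathrm{loss}_{i(k)}(u),\qquad \Delta(u)=\|u\|_1-\frac1M\sum_{k=1}^M\|w_k\|_1.\tag{5}$$

The following theorem is proved in Appendix A.1.

**Theorem 1** *Run VRDA with the hinge loss, with any $\eta>0$ and $\lambda\ge0$, for any number of passes. Every $u$ with $\lambda\Delta(u)<1$ satisfies*

$$M\le\left(\sqrt{\frac{L(u)}{1-\lambda\Delta(u)}}+\frac{B(u)}{1-\lambda\Delta(u)}\right)^2,\tag{6}$$

*where $B(u)=R\sqrt{\|u\|^2+R^2/\eta^2}$. If $\lambda=0$, one may take $B(u)=R\|u\|$.*

For the first question, note that $B(u)\le\sqrt2R\|u\|$ whenever $\eta\|u\|\ge R$. Therefore

$$M\le\inf_{\substack{u:\ \lambda\Delta(u)<1\\ \eta\|u\|\ge R}}\left(\sqrt{\frac{L(u)}{1-\lambda\Delta(u)}}+\frac{\sqrt2R\|u\|}{1-\lambda\Delta(u)}\right)^2.\tag{7}$$

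This is Theorem 1 of Gao et al. (2013), with two conventions of their proof made explicit.

*The normalization of $\Delta$.* Their displayed definition of $\Delta$ has $\Psi$ in place of $\|\cdot\|_1$, so that $\lambda\Delta$ would contain $\lambda$ twice. Their proof uses the identity $M\lambda\Delta(u)=M\Psi(u)-\sum_k\Psi(w_k)$, which agrees with (5).

*The learning rate.* Their statement does not mention $\eta$, but their proof sets $\eta=\sqrt2R/\|u\|$. A given run is thus compared with the vectors on one sphere. The condition $\eta\|u\|\ge R$ in (7) includes that sphere, and it can be dropped when $\lambda=0$.

Section 4 shows that the bound is false if $\lambda$ is counted twice, or if $u$ is unrestricted when $\lambda>0$.

The separable case follows at once. If $u$ has zero hinge loss on every sample, $\gamma=1/\|u\|$, $\eta\ge R\gamma$ and $\lambda\Delta(u)<1$, then (7) gives

$$M\le\frac{2}{(1-\lambda\Delta(u))^2}\Big(\frac R\gamma\Big)^2.$$

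For the second question, the regret analysis yields (6) with $\eta\|u\|^2/2+R^2/\eta$ in place of $B(u)$. Since

$$\Big(\frac{\eta\|u\|^2}{2}+\frac{R^2}{\eta}\Big)^2=B(u)^2+\frac{\eta^2\|u\|^4}{4},$$

Theorem 1 is strictly sharper for every $\eta$ and every $u\ne0$. At $\eta=\sqrt2R/\|u\|$ it replaces $\sqrt2$ by $\sqrt{3/2}$. For $\lambda=0$ and separable data it gives Novikoff's bound $(R/\gamma)^2$ exactly.

For the third question, we recover the extension noted by Gao et al. Its proof is in Appendix A.2.

**Theorem 2** *Run VRDA with convex losses such that $\mathrm{loss}_{i(k)}(w_k)\ge1$ and $\|z_k\|\le G$ for all $k$. Then (6) holds for every $u$ with $\lambda\Delta(u)<1$, with $B(u)=\eta\|u\|^2/2+G^2/\eta$. In particular, $B(u)=\sqrt2G\|u\|$ when $\eta=\sqrt2G/\|u\|$.*

The logistic loss and the log loss are at least 1 at every mistake when logarithms are taken to base 2.

## 4 Two Examples

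In both examples $d=1$, $\lambda=1/2$ and $\eta>0$ is arbitrary. Each sample has two candidates, and ties go against the oracle. We describe a sample by its feature difference $z$.

**Counting $\lambda$ twice.** Let all $m$ samples have $z=1/2$, so that $R=1/2$. Then $s_k=k\lambda$, every $w_k$ is zero, and $M=m$. The vector $u=2$ has $L(u)=0$ and $\Psi(u)=1$. If $\Delta$ were defined through $\Psi$, we would have $\lambda\Delta(u)=1/2$, and the bound would read $M\le8$. This fails for $m\ge9$, even with $\eta=\sqrt2R/\|u\|$.

**Leaving $u$ unrestricted.** Take two samples, with $z=1$ and $z=-1$. Then $w_1=0$ and $w_2=1/(2\eta)$, so $M=2$. At $u=0$ we have $L(u)=2$ and $\Delta(u)<0$ under either definition. The expression inside the infimum in (7) then equals $2/(1-\lambda\Delta(0))$, which is less than $M$.

## 5 Conclusion

The VRDA mistake bound follows from the perceptron argument once the accumulated $L_1$ penalty is kept as an extra coordinate. The proof is self-contained, covers separable and inseparable data together, and needs no case distinction on the sign of $\Delta(u)$. It also gives a smaller constant than the regret analysis at every learning rate.

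## Appendix A. The Proofs of Theorems 1 and 2

### A.1 Analysis for the hinge loss

Define the extra coordinate by

$$q_k=\Big(2\sum_{j=1}^k\Psi(v_j)\Big)^{1/2},\qquad q_0=0.$$

**Step 1: the vector $(v_k,q_k)$ has length at most $R\sqrt k$.** We have $v_{k-1}+z_k=v_k+(r_k-r_{k-1})$. By (4), $v_k^T(r_k-r_{k-1})\ge k\Psi(v_k)-(k-1)\Psi(v_k)=\Psi(v_k)$. Expanding the square therefore gives

$$\|v_k\|^2+2\Psi(v_k)\le\|v_{k-1}+z_k\|^2.\tag{A.1}$$

Since $v_{k-1}$ is a nonnegative multiple of $w_k$, (2) bounds the right side by $\|v_{k-1}\|^2+R^2$. Summing,

$$\|v_k\|^2+q_k^2\le kR^2.\tag{A.2}$$

**Step 2: the extra coordinate bounds the penalties.** By (A.2), $q_{k-1}\le q_k\le R\sqrt k$. Thus (3) gives

$$\Psi(w_{k+1})=\frac{q_k^2-q_{k-1}^2}{2\eta\sqrt k}\le\frac R\eta\,(q_k-q_{k-1}).$$

Summing, and using $w_1=0$,

$$\sum_{k=1}^M\Psi(w_k)\le\frac R\eta\,q_M.\tag{A.3}$$

**Step 3: compare with $(u,R/\eta)$.** By (2) and (4),

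$$M-L(u)\le u^Ts_M\le u^Tv_M+M\Psi(u).$$

Add (A.3) and write $a=1-\lambda\Delta(u)>0$. The Cauchy–Schwarz inequality in $\mathbb R^{d+1}$ and (A.2) give

$$aM-L(u)\ \le\ u^Tv_M+\frac R\eta\,q_M\ \le\ \sqrt{\|u\|^2+\frac{R^2}{\eta^2}}\cdot R\sqrt M\ =\ B(u)\sqrt M.$$

If $\lambda=0$, then $q_M=0$ and $B(u)=R\|u\|$ suffices. Rearranging,

$$\sqrt M\,\Big(\sqrt M-\frac{B(u)}a\Big)\le\frac{L(u)}a.\tag{A.4}$$

The two factors on the left cannot both exceed $\sqrt{L(u)/a}$. Hence the smaller one satisfies $\sqrt M-B(u)/a\le\sqrt{L(u)/a}$, which is (6). This proves Theorem 1. ∎

### A.2 Analysis for other convex losses

For a general loss, $w_k^Tz_k$ may be positive. Inequality (A.1) still holds, because it used only (4). We sum it with the usual dual averaging weights (Nesterov 2009; Xiao 2010), and claim no novelty for this computation.

Let $\beta_0=\eta$ and $\beta_k=\eta\sqrt k$ for $k\ge1$, so that $v_k=\beta_kw_{k+1}$ for all $k\ge0$. Put $E_k=\|v_k\|^2/(2\beta_k)$. Divide the left side of (A.1) by $2\beta_k$ and the right side by $2\beta_{k-1}\le2\beta_k$. This gives

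$$E_k+\Psi(w_{k+1})\le E_{k-1}+w_k^Tz_k+\frac{G^2}{2\beta_{k-1}}.$$

The subgradient inequality and $\mathrm{loss}_{i(k)}(w_k)\ge1$ give

$$w_k^Tz_k\le\mathrm{loss}_{i(k)}(u)-1+u^Tz_k.$$

Sum over $k=1,\dots,M$, using (4), $w_1=0$ and $1+\sum_{j=1}^{M-1}j^{-1/2}\le2\sqrt M$. With $a=1-\lambda\Delta(u)$, we obtain

$$aM-L(u)\le u^Tv_M-E_M+\frac{G^2}{\eta}\sqrt M\le\Big(\frac{\eta\|u\|^2}{2}+\frac{G^2}{\eta}\Big)\sqrt M,$$

where the last step is $\|v_M-\beta_Mu\|^2\ge0$. This is (A.4) with the value of $B(u)$ in Theorem 2, and (6) follows as before. ∎
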